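# The Memory Cost of Learning Low-rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times m$ matrix of rank $k$ fits in $O((n+m)k)$ numbers, and online algorithms such as LORETA try to learn it within the same memory. We determine when this is possible for convex losses of the prediction $Wp$, which have rank-one gradients. If the losses have condition number $\kappa$, then competing with the best rank-$k$ matrix from polynomially many examples takes $\min\{\kappa k(n+m),\,nm\}$ bits of memory, up to logarithmic factors. The lower bound is unconditional. It holds for i.i.d. examples, and for learners that see the whole loss, have unlimited computation and need not predict with a matrix. Without strong convexity, $\Omega(nm)$ bits are needed even when a matrix of logarithmic rank has zero loss on every example. Finally, we construct a strongly convex stochastic problem over $n\times n$ matrices whose unique minimizer has rank one. Stochastic gradient descent approximates it from $O(n^4)$ samples, yet every algorithm with $cn^2$ bits of memory needs $e^{cn}$ samples.

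**Keywords:** low rank, online learning, memory lower bounds, stochastic convex optimization, multitask learning

## 1. Introduction

Low-rank models are attractive largely because they are small. Shalit, Weinshall and Chechik (2012) showed that training can be kept small as well. Their algorithm, LORETA, takes stochastic gradient steps on the manifold of rank-$k$ matrices, and uses $O((n+m)k)$ time and memory per step when the gradients have rank one. It comes with no guarantee of matching the best rank-$k$ model. For convex losses, gradient descent on the full matrix has such a guarantee, but it stores $nm$ numbers.

Can one algorithm have both the memory of the first method and the guarantee of the second? The NP-hardness of rank-constrained optimization does not settle this, since a learner may use a larger rank, a sketch, or no matrix at all. Nor does counting, since the model we compete with fits in the available memory.

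We answer the question with three results.

1. For losses with condition number $\kappa$, the memory needed to compete with rank $k$ is $\min\{\kappa k(n+m),nm\}$, up to logarithmic factors (Theorems 3 and 6). When $\kappa k$ and $\kappa\ln(nm)$ are small compared with $\min(n,m)$, the lower bound $\Omega(\kappa k(n+m))$ persists for $\exp(\Omega(\min(n,m)/\kappa))$ examples.
2. For Lipschitz losses, a constant fraction of $nm$ bits is needed even if a matrix of rank $O(\log nm)$ fits all the data exactly (Theorem 4).
3. Quadratic memory can be necessary even when the unconstrained minimizer is unique and has rank one (Theorem 8). Full-matrix training then ends at a model that can be compressed to $O(n)$ bits. Every training method with $o(n^2)$ bits needs exponentially many samples to get there.

The hard losses are built for the purpose. They rule out a general guarantee for convex losses, but do not decide the question for the particular hinge losses in the experiments of Shalit et al. (2012).

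Section 2 defines the model and gives our tool for hiding a low-rank solution. Section 3 gives the lower bounds for rank-one gradients, and Section 4 the matching algorithm. Section 5 treats rank-one minimizers. We review earlier work in Section 6 and collect the longer proofs in the appendices.

## 2. Learning with Bounded Memory

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{op}$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Learners and Losses

An *example* consists of an input $p\in\mathbb R^m$ and a convex loss $\ell:\mathbb R^n\to\mathbb R$. A model $W\in\mathbb R^{n\times m}$ suffers $\ell(Wp)$. Its gradient $\nabla\ell(Wp)p^T$ has rank at most one, as LORETA-1 requires. We call an example *$\kappa$-conditioned* if $\ell$ is 1-strongly convex, $\nabla\ell$ is $\kappa$-Lipschitz, $\|p\|\le1$ and $\|\nabla\ell(0)\|\le1$. The multitask squared loss has $\kappa=1$.

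**Definition 1** *A learner with $s$ bits has a state $\sigma_t\in\{0,1\}^s$. In round $t$ it sees $p_t$ and predicts $\hat y_t=\psi_t(\sigma_t,p_t)\in\mathbb R^n$. It then receives a complete description $x_t$ of the example and moves to $\sigma_{t+1}=\varphi_t(\sigma_t,x_t)$. The maps $\psi_t,\varphi_t$ are arbitrary. They and $\sigma_1$ may depend on a random string that is not counted as memory.*

The *excess loss* in round $t$ with respect to $W^*$ is $\ell_t(\hat y_t)-\ell_t(W^*p_t)$, and the *regret* is its sum over rounds. Our lower bounds average over a random instance. We may therefore fix the random string and treat the learner as deterministic.

### 2.2 Hiding an Element in a List

Each hard loss will contain a long list of low-rank candidates. One candidate recurs in every example, and the others are redrawn each time.

Let $\mathbb F$ be the field with $2^b$ elements, let $q\ge2$ be even, and let $q\le N\le2^b$. A *list* $L$ is a polynomial over $\mathbb F$ of degree less than $q$. Its *entries* $L_1,\dots,L_N$ are its values at $N$ fixed distinct points, so it is described by $qb$ bits however large $N$ is.

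Let $\lambda$ be the uniform law on lists. Under $\lambda$, any $q$ entries are independent and uniform. For $h\in\mathbb F$, the *planted* law $\lambda_h$ chooses a uniform position $i$ and draws from $\lambda$ conditioned on $L_i=h$. The average of $\lambda_h$ over $h$ is $\lambda$.

Suppose examples are described by pairs $(z,L)$, where $z$ lies in a finite set and is independent of $L$. In the *planted run* the lists have law $\lambda_h$, and in the *null run* they have law $\lambda$. The law of $z$ is the same in both. Let $\Delta_t(\sigma,z,h)$ be the total variation distance between the laws of $\varphi_t(\sigma,(z,L))$ under $L\sim\lambda_h$ and $L\sim\lambda$.

**Lemma 2** *Consider a deterministic learner with $s\le q$ bits.*

1. *For all $t,\sigma,z$, the average of $\Delta_t(\sigma,z,h)$ over $h\in\mathbb F$ is at most $2\sqrt{q/N}$.*
2. *For each $h$, the two runs can be coupled so that their states $\sigma_1,\dots,\sigma_{T+1}$ agree except with probability at most $\sum_{t\le T}\mathbb E\,\Delta_t(\sigma_t,z_t,h)$. The expectation is taken in the null run.*

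**Proof** See Appendix A. ■

## 3. Lower Bounds with Rank-one Gradients

Throughout this section $1\le k\le\min(n,m)$, the number of rounds is $T$, and
$$r=k+\ln(nmT).$$

### 3.1 Losses with a Given Condition Number

**Theorem 3** *Let $\kappa\ge1$ and $\nu=\min\{n,m,\lfloor\kappa r\rfloor\}$. There is a random pair $(\mathcal D,W^*)$, where $\mathcal D$ is a distribution on $\kappa$-conditioned examples, $\operatorname{rank}W^*\le k$ and $\|W^*\|\le2\sqrt m$, with the following property. On i.i.d. examples from $\mathcal D$, every learner with*
$$s\le c\,\min\Big\{\kappa k(n+m),\ \frac{k}{r}\,nm\Big\}\tag{1}$$
*bits has expected excess loss at least $k/(20\nu)$ in each of the first $T$ rounds. In particular, its expected regret on some fixed pair is at least $Tk/(20\nu)$.*

The gap is at least $k/(20\kappa r)$, so it depends only logarithmically on the dimensions. A factored or manifold method run at rank $K$ stores $O(K(n+m))$ numbers. At logarithmic precision and polynomial $T$, it therefore needs $K$ of order $\min\{\kappa k,n,m\}$, up to logarithms, whatever its retraction, step sizes or initialization.

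We now describe the instance. Put $(n',m')=(\nu,m)$ if $m\ge n$, and $(n',m')=(n,\nu)$ otherwise. Let $\Theta$ be an $n\times m'$ matrix whose first $n'$ rows have independent uniform entries $\pm1/\sqrt{n'}$ and whose other rows vanish. Its columns $\theta_j$ are unit vectors and its rank is at most $\nu$. Fix $U\in\mathbb R^{n\times\nu}$, depending only on $\Theta$, with orthonormal columns whose span contains every $\theta_j$.

Use lists with
$$q=2nm,\qquad N=10^6qT^2\nu^4,\qquad b=\max\{\nu k,\lceil\log_2N\rceil\}.$$
The first $\nu k$ bits of $h\in\mathbb F$ define a matrix $H(h)\in\{\pm1\}^{\nu\times k}$. A list defines the symmetric polytope
$$\mathcal C_L=\operatorname{conv}\Big\{\tfrac1{3\nu}\,UH(L_i)a:\ i\le N,\ a\in\{\pm1\}^k\Big\}.$$
Draw $h$ uniformly and independently of $\Theta$. An example from $\mathcal D$ has $j$ uniform in $\{1,\dots,m'\}$, a list $L\sim\lambda_h$, the input $p=e_j$, and the loss
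$$\ell(\hat y)=\tfrac12\|\hat y\|^2-\langle\theta_j,\hat y\rangle+\tfrac{\kappa_0-1}{2}\operatorname{dist}(\hat y,\mathcal C_L)^2,\qquad\kappa_0=\min(\kappa,\nu).\tag{2}$$
It is described to the learner by $z=(j,\Theta)$ and $L$.

Half the squared distance to a convex set is convex with a 1-Lipschitz gradient, and $0\in\mathcal C_L$. Hence the example is $\kappa$-conditioned. For polynomial $T$, the loss and its gradient are given by a convex quadratic program of polynomial size.

Up to a constant, (2) is a squared loss plus a penalty. A rank-$k$ model with column space $UH(h)$ can avoid the penalty, because $h$ is in every list. The learner cannot find $h$, and $\mathcal C_L$ is thin in any direction chosen in advance. It must therefore shrink its predictions by a factor of about $\kappa_0$, and can only make up for this by remembering correspondingly more about $\Theta$.

**Proof** See Appendix B. ■

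### 3.2 Losses That a Low-rank Matrix Fits Exactly

Without strong convexity, we can arrange that the low-rank model is perfect.

**Theorem 4** *Let $k\ge C\ln(2nm)$ and $\gamma=k/(6\min(n,m))$. For every learner with $s\le c\,nmk/r$ bits there is a distribution on examples such that:*

1. *$\|p\|=1$, and every loss is convex, nonnegative and 2-Lipschitz, with $\ell(0)=\gamma$;*
2. *some matrix of rank at most $k$ has zero loss on every example;*
3. *the learner's expected total loss on $T$ i.i.d. examples is at least $\gamma T/2$.*

Thus for $T\le e^{O(k)}$, which includes every polynomial $T$, it takes $\Omega(nm)$ bits to halve the loss of the zero predictor. The instance is the one above with $\nu=\min(n,m)$ and the hinge-type loss
$$\ell(\hat y)=\big[\gamma-\langle\theta_j,\hat y\rangle\big]_++\operatorname{dist}(\hat y,\mathcal C_L).\tag{3}$$

**Proof** See Appendix B. ■

## 4. A Matching Algorithm

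We build the model as a combination of about $\kappa$ matrices of rank $k$. The outer step is the block Frank–Wolfe step of Allen-Zhu et al. (2017), applied to predictions. We obtain each term from an eigenvector problem of dimension $n+m$, which avoids any assumption on the covariance of the inputs.

Fix $0<\varepsilon\le1/2$ and $R\ge1$, and put
$$\alpha=\frac{\varepsilon}{4\kappa R^3},\qquad\Lambda=\frac{2\kappa}{\alpha^2},\qquad J=\lceil\kappa\ln(1/\varepsilon)\rceil.$$
Given an example and a matrix $W$, let $y=Wp-\nabla\ell(Wp)$ and
$$M(W)=\begin{bmatrix}0&yp^T/\alpha\\ py^T/\alpha&-pp^T/\alpha^2\end{bmatrix}.$$
A *frame* is a matrix $Y=\begin{bmatrix}A\\B\end{bmatrix}$ with $A\in\mathbb R^{n\times k}$, $B\in\mathbb R^{m\times k}$ and $Y^TY=I_k$.

---

**Algorithm 1:** Learning a sum of rank-$k$ corrections

**Input:** Rank $k$, condition number $\kappa$, accuracy $\varepsilon$, norm bound $R$.

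**Output:** A matrix $W_J$ of rank at most $kJ$, stored as $J$ frames.

**Compute:** Set $W_0=0$. For $j=1,\dots,J$:

1. Find a frame $Y_j=\begin{bmatrix}A_j\\B_j\end{bmatrix}$ that maximizes $\operatorname{tr}(Y^T\,\mathbb E[M(W_{j-1})]\,Y)$ to within $\varepsilon/2$.
2. Set $W_j=(1-\frac1\kappa)W_{j-1}+\frac1{\kappa\alpha}A_jB_j^T$.

---

**Lemma 5** *Let $\operatorname{rank}W^*\le k$ and $\|W^*\|_{op}\le R$. There is a frame $Y^*$ such that the following holds for every $\kappa$-conditioned example, every $W$ with $\|W\|_{op}\le1/\alpha$, and every frame $Y$. Put $M=M(W)$ and $W'=(1-\frac1\kappa)W+\frac1{\kappa\alpha}AB^T$. Then $\|M\|_{op}\le\Lambda$, $\|W'\|_{op}\le1/\alpha$, and*
$$\ell(W'p)-\ell(W^*p)\le\Big(1-\frac1\kappa\Big)\big(\ell(Wp)-\ell(W^*p)\big)+\frac{\operatorname{tr}(Y^{*T}MY^*)-\operatorname{tr}(Y^TMY)+\varepsilon/2}{2\kappa}.$$

**Proof** The bound on $W'$ follows from $\|A\|_{op},\|B\|_{op}\le1$. The map $x\mapsto\nabla\ell(x)-x$ is $(\kappa-1)$-Lipschitz, so $\|y\|\le\kappa/\alpha$. This gives $\|M\|_{op}\le\Lambda$.

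Let $\hat y=Wp$ and $\Gamma(a)=2\langle y,a\rangle-\|a\|^2$. The function
$$Q(a)=\langle\nabla\ell(\hat y),a-\hat y\rangle+\tfrac12\|a-\hat y\|^2$$
equals a constant minus $\Gamma(a)/2$. Take $a=AB^Tp/\alpha$. Smoothness gives $\ell(W'p)\le\ell(\hat y)+Q(a)/\kappa$, and strong convexity gives $\ell(W^*p)\ge\ell(\hat y)+Q(W^*p)$. Hence
$$\ell(W'p)-\ell(W^*p)\le\Big(1-\frac1\kappa\Big)\big(\ell(\hat y)-\ell(W^*p)\big)+\frac{\Gamma(W^*p)-\Gamma(a)}{2\kappa}.$$
Since $\|A\|_{op}\le1$,
$$\operatorname{tr}(Y^TMY)=2\langle y,a\rangle-\|B^Tp\|^2/\alpha^2\le\Gamma(a).$$
Take a singular value decomposition $W^*=\sum_{i\le k}s_iu_iv_i^T$, and let $Y^*$ have columns $(u_i,\alpha s_iv_i)/\sqrt{1+\alpha^2s_i^2}$. Then
$$\operatorname{tr}(Y^{*T}MY^*)=\sum_i\frac{2s_i\langle u_i,y\rangle\langle v_i,p\rangle-s_i^2\langle v_i,p\rangle^2}{1+\alpha^2s_i^2}\ge\Gamma(W^*p)-2\alpha^2R^3\|y\|.$$
The last term is at most $2\kappa\alpha R^3=\varepsilon/2$. ■

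**Theorem 6** *Let the examples be $\kappa$-conditioned, and compare with any $W^*$ of rank at most $k$ with $\|W^*\|_{op}\le R$. Put $P=nm\kappa R/\varepsilon$.*

1. *On i.i.d. examples, Algorithm 1 can be implemented with $O(\kappa k(n+m)\log^2P)$ bits and $P^{O(1)}$ examples, so that $W_J$ has expected excess loss at most $2\varepsilon$.*
2. *There is an online version storing $O(Jk(n+m))$ real numbers. On every sequence of $T\ge2$ examples fixed in advance, its expected regret is at most $\varepsilon T+C\Lambda k\sqrt{T\ln(n+m)\ln T}$.*

**Proof** See Appendix C. ■

Projected stochastic gradient descent on the full matrix, with averaged and rounded iterates, reaches the accuracy in part 1 with $O(nm\log P)$ bits and $P^{O(1)}$ examples. Combining the two upper bounds with Theorem 3 gives the following characterization.

**Corollary 7** *Let $T=(2\kappa nm)^{C'}$, rounded up, for any sufficiently large constant $C'$. Require a learner to have expected excess loss at most $1/(40\min(n,m))$ in round $T$, on every distribution of $\kappa$-conditioned examples and against every $W^*$ with rank at most $k$ and $\|W^*\|\le2\sqrt m$. The least number of bits that suffices is*
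$$\min\{\kappa k(n+m),\,nm\},$$
*up to factors polylogarithmic in $\kappa nm$.*

## 5. Finding a Rank-one Minimizer

In Section 3, a successful learner stores a large model and need never find the small one. One might hope that memory can be saved when the small model is the only solution. We show that it cannot.

Here the samples are convex functions of the whole matrix. A learner reads their descriptions as in Definition 1, and outputs a matrix $\hat W$ that depends on its final state. It *succeeds* if $\|\hat W-W^*\|\le\|W^*\|/2$.

**Theorem 8** *For all large $n$ there is a family of distributions on convex functions $f:\mathbb R^{n\times n}\to\mathbb R$, each function described by $O(n^3)$ bits, with the following properties.*

1. *For each member, $F=\mathbb Ef$ is 1-strongly convex. Its minimizer $W^*$ over all matrices is a positive multiple of $uv^T$, where $u,v\in\{\pm1\}^n$.*
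2. *Projected stochastic subgradient descent succeeds with probability $0.9$ on every member, using $O(n^4)$ samples and $O(n^2\log n)$ bits.*
3. *For every learner with at most $cn^2$ bits and at most $e^{cn}$ samples, there is a member on which it succeeds with probability at most $e^{-cn}$.*

Identify $\mathbb F$ with $\{\pm1\}^n\times\{\pm1\}^n$, and take $q=2n^2$ and $N=\lfloor e^{n/50}\rfloor$. For $h=(u,v)$ let $X_h=uv^T/n$, a matrix of norm one. A list defines the penalty
$$\Omega_L(W)=\max\Big\{\langle Z,W\rangle:\ \|Z\|_{op}\le4\sqrt n,\ \ \langle Z,X_{L_i}\rangle\le0.6\sqrt n\ \text{ for all }i\Big\}.\tag{4}$$
This is a trace norm penalty with a discount on the listed rank-one matrices.

Let $\Theta$ be an $n\times n$ standard Gaussian matrix. Draw $u$ uniformly and independently of $\Theta$, and plant
$$h=\big(u,\operatorname{sign}(\Theta^Tu)\big).$$
A sample consists of a list containing $h$ and a triple $z=(i,j,y)$. The position $(i,j)$ is uniform. The label $y\in\{\pm3\sqrt n\}$ has mean $\Theta_{ij}$, clipped to $[-3\sqrt n,3\sqrt n]$. The loss is that of regularized matrix completion:
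$$f(W)=\tfrac{n^2}2(W_{ij}-y)^2+\Omega_L(W).\tag{5}$$

Exponentially many rank-one matrices correlate with $\Theta$ as well as $X_h$ does, and exponentially many receive the discount in each sample. Typically only $X_h$ has both properties. A learner that stores $\Theta$ can therefore pick it out of a list.

This dependence of $h$ on $\Theta$ makes the minimizer rank one. It also means that Lemma 2 no longer suffices, because the state carries information about $h$ even in the null run. The next lemma shows that $cn^2$ bits about $\Theta$ cannot confine $h$ to a small set.

**Lemma 9** *For every $\beta\in(0,1]$ there is $c_\beta>0$ such that the following holds for large $n$. If $\mathcal B$ is a family of at most $2^{c_\beta n^2}$ subsets of $\{\pm1\}^{2n}$, each of density at most $e^{-\beta n}$, then*
$$\mathbb E_\Theta\max_{B\in\mathcal B}\ \Pr_u\big[(u,\operatorname{sign}(\Theta^Tu))\in B\big]\le e^{-c_\beta n}.$$

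**Proof** The lemma is proved in Appendix D, and Theorem 8 in Appendix E. ■

## 6. Related Work

Several methods achieve storage close to the size of a low-rank solution under additional structure. Yurtsever et al. (2017) use sketches and also store a vector of all the measurements. Garber and Kaplan (2022) keep iterates of low rank near a solution that satisfies strict complementarity. For online PCA, where the losses are linear, Buzaglo et al. (2026) recently obtained nearly optimal regret with $O(nk)$ numbers. Our lower bounds show that such results cannot extend to all convex losses.

Trading rank against conditioning is a known idea. Shalev-Shwartz et al. (2011) analyze a greedy method, and Axiotis and Sviridenko (2021) obtain rank $O(\kappa k\log(1/\varepsilon))$ offline, where $\kappa$ is a restricted condition number of the objective. Theorem 6 is a bounded-memory counterpart in which only the scalar-valued losses $\ell$ need be well conditioned. Its online part combines the cascade of Beygelzimer et al. (2015) with the algorithm of Buzaglo et al. Negative results such as those of Waldspurger and Waters (2020) and Levin et al. (2023) concern particular parametrizations or algorithms.

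Raz (2016) proved that learning parities takes quadratic memory or exponentially many samples, and Garg et al. (2018) extended this to a large class of discrete problems. For regression and linear prediction, the known bounds have a different form. They give polynomial tradeoffs (Steinhardt and Duchi, 2015), slower convergence at high accuracy (Sharan et al., 2019), or large memory for one pass over a fixed or nearly minimal sample (Dagan et al., 2019; Brown et al., 2022).

Oracle lower bounds for convex optimization (Marsden et al., 2022; Menart et al., 2026) concern memory above the ambient dimension. There gradient descent is available, so the bounds are polynomial at inverse polynomial accuracy. Exponential tradeoffs are known at much higher accuracy (Yu and Blanchard, 2026). We know of no earlier exponential sample lower bound for a convex problem that stochastic gradient descent solves in polynomially many steps and whose solution fits in the learner's memory.

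Our constructions borrow several ideas. That a short message says little about a random position in a long input underlies the bounded storage model (Maurer, 1992) and the hide-and-seek bounds of Shamir (2014). Lemma 2 is a version of this for lists with limited independence. Feldman (2016) used convex losses indexed by many random directions to prove lower bounds for empirical risk minimization. The penalty (4) is an atomic gauge in the sense of Chandrasekaran et al. (2012).

## 7. Discussion

The memory needed to learn a low-rank matrix under convex losses is, up to logarithms, the size of the model times the condition number, capped at the size of the full matrix. The budget that LORETA aims for is thus attainable, up to logarithms, for well-conditioned losses, and unattainable for convex losses in general.

The hard instances have two limitations. First, the description of a loss is longer than the learner's memory. This is immaterial for methods that only query gradients, but our argument needs it against learners that see the whole loss. Second, the losses of Theorem 8 are nonsmooth, may have subgradients of high rank, and are not claimed to be efficiently computable.

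We leave open whether Theorem 8 holds with rank-one gradients, and whether similar i.i.d. bounds hold for a scalar hinge loss of a bilinear score.

## Appendix A. Proof of Lemma 2

For part 1, write $\varphi(L)$ for the next state. Let $L\sim\lambda$ and let $i$ be uniform. The pair $(L,L_i)$ has the same law as $(L',h)$ with $h$ uniform and $L'\sim\lambda_h$. The average of $\Delta_t$ is therefore the total variation distance between the law of $(\varphi(L),L_i)$ and the product of its marginals.

For each state $a$, let $S_a\subset\mathbb F$ be the set of $h$ at which the joint probability of $(a,h)$ exceeds the product. The distance equals
$$\sum_a\mathbb E\big[\mathbf 1\{\varphi(L)=a\}Z_a\big],\qquad Z_a=\frac1N\sum_{i\le N}\mathbf 1\{L_i\in S_a\}-\frac{|S_a|}{|\mathbb F|}.$$
Each term in the expansion of $Z_a^q$ involves at most $q$ entries, so $\mathbb EZ_a^q$ is the same as for independent entries. Integrating Hoeffding's inequality gives $\mathbb EZ_a^q\le(q/N)^{q/2}$. By Hölder's inequality and concavity, the distance is at most
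$$\sqrt{q/N}\,\sum_a\Pr[\varphi(L)=a]^{1-1/q}\le2^{s/q}\sqrt{q/N}\le2\sqrt{q/N}.$$

For part 2, give both runs the same $z_t$. While the states agree, couple the next states maximally. The probability that the first disagreement arises in round $t$ is $\mathbb E[\mathbf 1\{\text{agreement so far}\}\Delta_t(\sigma_t,z_t,h)]$, where $\sigma_t$ is the null state. Drop the indicator and sum over $t$. ■

## Appendix B. Proofs of Theorems 3 and 4

We first establish three facts that hold for both instances. In both, $k\le\nu$.

**The comparator.** Let $H_1,\dots,H_k$ be the columns of $H(h)$. For $j\le m'$, let $x=U^T\theta_j$, a unit vector. Choose signs $a_l$ with $a_l\langle H_l,x\rangle\ge0$, breaking ties by $a_l=1$, and put
$$w_j=\frac1{3\nu}U\sum_{l\le k}a_lH_l,\qquad\text{so that}\qquad\langle\theta_j,w_j\rangle=\frac1{3\nu}\sum_{l\le k}|\langle H_l,x\rangle|.\tag{6}$$
The matrix with columns $w_j$, padded with zeros, has rank at most $k$. Every list drawn from $\lambda_h$ satisfies $w_j\in\mathcal C_L$.

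Given $\Theta$, the vectors $a_lH_l$ are i.i.d. with squared norm $\nu$. Their mean has norm at most one, since $\mathbb E|\langle H_l,e\rangle|\le1$ for every unit $e$. Khintchine's inequality gives $\mathbb E|\langle H_l,x\rangle|\ge1/\sqrt2$ (Szarek, 1976). Thus
$$\mathbb E\langle\theta_j,w_j\rangle\ge\frac k{3\sqrt2\,\nu},\qquad\mathbb E\|w_j\|^2\le\frac{k\nu+k^2}{9\nu^2}\le\frac{2k}{9\nu}.\tag{7}$$

**Passing to the null run.** In the null run, $(\Theta,\sigma_t,z_t)$ is independent of $h$. Apply Lemma 2 given $(\Theta,h)$ and average. The two runs agree except with probability
$$2T\sqrt{q/N}=\frac1{500\nu^2}.$$
Suppose that the learner's losses lie in an interval of length $5\nu$. Replacing its state in round $t$ by the null state then changes its expected loss by at most $1/(100\nu)$. After this replacement, $h$ enters only through the current list. Averaging over $h$, that list has law $\lambda$ and is independent of $(\Theta,\sigma_t,j)$.

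**Two estimates for the null run.** Fix $\Theta$ and a unit vector $e$. Each $\langle e,UH(L_i)a\rangle$ is a sum of independent signs whose squared coefficients total at most $k$. The usual bound on the maximum of $2^kN$ sub-Gaussian variables, which needs no independence between them, gives
$$\mathbb E_L\max_{w\in\mathcal C_L}\langle e,w\rangle\le\omega:=\frac{\sqrt{2k\ln(2^kN)}}{3\nu}\le\frac{C\sqrt{kr}}\nu.$$
Taking $e$ in the direction of $\hat y$, we obtain for every fixed $\hat y$
$$\mathbb E_L\operatorname{dist}(\hat y,\mathcal C_L)\ge[\|\hat y\|-\omega]_+.\tag{8}$$

Next let $\mu=\mathbb E[\theta_j\mid\sigma_t,j]$ and $\rho^2=\mathbb E\|\mu\|^2$. The $n'm'$ signs $\xi$ that define $\Theta$ are independent, so their mutual informations with the state satisfy $\sum_\xi I(\xi;\sigma_t)\le s\ln2$. Pinsker's inequality gives $\mathbb E(\mathbb E[\xi\mid\sigma_t])^2\le2I(\xi;\sigma_t)$. Since $j$ is uniform and independent of $(\Theta,\sigma_t)$,
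$$\rho^2\le\frac{2s}{n'm'}.\tag{9}$$

**Proof of Theorem 3.** The loss (2) vanishes at zero and is positive when $\|\hat y\|>2$. Define $W^*$ by (6), replacing each column of norm greater than 2 by zero. Then $\operatorname{rank}W^*\le k$ and $\|W^*\|\le2\sqrt m$. By (7), its expected loss is at most
$$\Big(\frac19-\frac1{3\sqrt2}\Big)\frac k\nu\le-\frac k{10\nu}.$$

Likewise replace each of the learner's predictions of norm greater than 2 by zero, which only lowers its loss. Its losses now lie in $[-\frac12,2\kappa_0+2]$, an interval of length at most $5\nu$. With the null state, (8) and Jensen's inequality give
$$\mathbb E[\ell(\hat y)\mid\sigma_t,j]\ge-\|\mu\|\|\hat y\|+\frac{\kappa_0}2[\|\hat y\|-\omega]_+^2\ge-\omega\|\mu\|-\frac{\|\mu\|^2}{2\kappa_0}.$$

We have $n'm'=\nu\max(n,m)\ge\frac14\min\{\kappa r(n+m),nm\}$. So (1) and (9) give $\rho^2\le8ck/r$. Also $\nu\le\kappa_0r$. For small enough $c$,
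$$\omega\rho+\frac{\rho^2}{2\kappa_0}\le\big(C\sqrt{8c}+4c\big)\frac k\nu\le\frac k{25\nu}.$$
The learner's expected loss in the planted run is therefore at least $-\frac k{25\nu}-\frac1{100\nu}\ge-\frac k{20\nu}$. Subtracting the comparator's loss proves the theorem. ■

**Proof of Theorem 4.** Here $(n',m')=(n,m)$, and part 1 is immediate from (3). Given $\Theta$, the variables $|\langle H_l,x\rangle|$ in (6) are independent and nonnegative, with second moment 1 and mean at least $1/\sqrt2$. The lower tail bound for nonnegative variables gives
$$\Pr[\langle\theta_j,w_j\rangle<\gamma]\le\exp\Big(-\frac{(k/\sqrt2-k/2)^2}{2k}\Big)\le e^{-k/50}.$$
Outside an event of probability $me^{-k/50}$, the matrix with columns $w_j$ thus has zero loss on every example.

Points of $\mathcal C_L$ have norm at most $\sqrt\nu/3$. Replacing predictions of norm greater than $2\sqrt\nu$ by zero therefore lowers the loss, and puts it in $[0,5\sqrt\nu]$. With the null state, (8) and $\|\mu\|\le1$ give
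$$\mathbb E[\ell(\hat y)\mid\sigma_t,j]\ge\gamma-\|\mu\|\|\hat y\|+[\|\hat y\|-\omega]_+\ge\gamma-\omega\|\mu\|.$$
By (9), $\omega\rho\le C\sqrt{2c}\,k/\nu\le\gamma/4$ for small $c$. Returning to the planted run costs at most $1/(100\nu)\le\gamma/8$ per round.

The exceptional event contributes at most $5\sqrt\nu\,me^{-k/50}\le\gamma/8$ per round, because $k\ge C\ln(2nm)$. The instances that are fitted exactly therefore contribute at least $\gamma T/2$ to the expected total loss, and one of them satisfies part 3. ■

## Appendix C. Proof of Theorem 6

Strong convexity and $\|\nabla\ell(0)\|\le1$ give $\ell(0)-\ell(W^*p)\le1/2$.

**Part 1.** Suppose that step 1 of Algorithm 1 always meets its tolerance. Taking expectations over an example in Lemma 5, the excess risk $E_j$ of $W_j$ satisfies
$$E_j\le\Big(1-\frac1\kappa\Big)E_{j-1}+\frac\varepsilon{2\kappa}.$$
Hence $E_J\le\frac12e^{-J/\kappa}+\frac\varepsilon2\le\varepsilon$.

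We implement step 1 by the power method with deflation. Put
$$D=n+m,\qquad\tau=\frac\varepsilon{24k\Lambda},\qquad\delta=\frac\tau{4\sqrt D},\qquad\bar M=\frac14\Big(3I+\frac{\mathbb E M(W_{j-1})}\Lambda\Big).$$
The eigenvalues of $\bar M$ lie in $[\frac12,1]$. For a unit vector $x$, we can estimate $\bar Mx$ to within $\delta/4$ by averaging rounded contributions from $P^{O(1)}$ fresh examples. This uses $O(D\log P)$ bits. By Hoeffding's inequality, the failure probability can be made smaller than any fixed power of $1/P$.

Suppose $i-1$ columns of the frame have been found, and let $\Pi$ project onto their orthogonal complement. Let $\chi$ be the top eigenvalue of $\Pi\bar M\Pi$, with unit eigenvector $e$. By the Courant–Fischer theorem, $\chi$ is at least the $i$th largest eigenvalue of $\bar M$.

A stored vector $\tilde x$ represents the unit vector $x=\Pi\tilde x/\|\Pi\tilde x\|$, so the columns we produce are exactly orthonormal. We iterate by storing the estimate of $\bar Mx$. Since $\|\Pi\bar Mx\|\ge1/2$, the next iterate is within $\delta$ of $\Pi\bar Mx/\|\Pi\bar Mx\|$.

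Run this iteration in turn from each standard basis vector that $\Pi$ does not annihilate. One of these starts has $|\langle e,x\rangle|\ge D^{-1/2}$. As long as $x^T\bar Mx\le\chi-\tau$, we have
$$\|\Pi\bar Mx\|^2\le\chi\,x^T\bar Mx\le\chi^2(1-\tau).$$
The next iterate then has overlap with $e$ at least
$$(1+\tau/2)|\langle e,x\rangle|-\delta\ge(1+\tau/4)|\langle e,x\rangle|.$$
Overlaps cannot exceed one. So within $O(\tau^{-1}\log D)$ steps some iterate has $x^T\bar Mx>\chi-\tau$.

Take as column $i$ the iterate with the largest estimated value of $x^T\bar Mx$. These estimates are accurate to within $\tau$, so its true value is at least $\chi-3\tau$. The resulting frame is optimal for $\bar M$ to within $3k\tau$, and hence for $\mathbb EM(W_{j-1})$ to within $12k\tau\Lambda=\varepsilon/2$.

We store $Jk+O(1)$ vectors of $O(D\log P)$ bits each, and make $P^{O(1)}$ estimates. The excess loss of $W_J$ never exceeds $\frac12+\frac1\alpha+\frac\kappa{2\alpha^2}\le\Lambda$. Making the total failure probability at most $\varepsilon/\Lambda$ proves part 1.

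**Part 2.** We use Theorem 3 of Buzaglo et al. (2026). For any sequence of $D\times D$ gain matrices $0\preceq G_t\preceq I$ fixed in advance, their randomized algorithm stores $O(Dk)$ real numbers and plays frames $Y_t$ such that
$$\max_Y\sum_t\operatorname{tr}(Y^TG_tY)-\mathbb E\sum_t\operatorname{tr}(Y_t^TG_tY_t)\le Ck\sqrt{T(1+\ln(D/k))(1+\ln T)}=:\mathcal R.$$

Run $J$ independent copies. In round $t$, form $W_{0,t},\dots,W_{J,t}$ from their frames as in step 2 of Algorithm 1, and predict $W_{J,t}p_t$. Then give copy $j$ the gain $\frac12(I+M_t(W_{j-1,t})/\Lambda)$.

These gains depend only on the examples and on copies $1,\dots,j-1$. The cited bound therefore applies to copy $j$ after conditioning on those copies. Summing Lemma 5 over $t$, the expected regret $E_j$ of level $j$ satisfies
$$E_j\le\Big(1-\frac1\kappa\Big)E_{j-1}+\frac{2\Lambda\mathcal R+\varepsilon T/2}{2\kappa},\qquad E_0\le T/2.$$
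Thus $E_J\le\varepsilon T+\Lambda\mathcal R$. ■

## Appendix D. Proof of Lemma 9

Put $\zeta^2=\beta/72$ and $K=\lfloor\zeta^2n/4\rfloor$. Let $\mathcal O$ be the event $\|\Theta\|_{op}\le3\sqrt n$, which fails with probability at most $e^{-n/2}$ (Davidson and Szarek, 2001). Fix $B\in\mathcal B$, and let $\pi_B(\Theta)$ be the probability over $u$ in the statement. We bound its $K$th moment.

Call $u$ *light* if the slice $B_u=\{v:(u,v)\in B\}$ has density at most $e^{-\beta n/2}$. By Markov's inequality, all but an $e^{-\beta n/2}$ fraction of the $u$ are light.

Call $u$ *new* for a subspace $S$ if its projection satisfies $\|P_Su\|\le\zeta\sqrt n$. Suppose $\dim S\le K$, and let $g$ be a standard Gaussian vector. Then
$$\mathbb E_ue^{\|P_Su\|^2/4}=\mathbb E_g\mathbb E_ue^{\langle P_Sg,u\rangle/\sqrt2}\le\mathbb E_ge^{\|P_Sg\|^2/4}\le2^{K/2}.$$
Hence all but an $e^{-\zeta^2n/8}$ fraction of the $u$ are new for $S$. Put $\epsilon_0=e^{-\beta n/2}+e^{-\zeta^2n/8}$.

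Draw $u_1,\dots,u_K$ independently and uniformly. Let $\mathcal A$ be the event that $\mathcal O$ holds and that, for every $l$:

- $u_l$ is light;
- $u_l$ is new for $S_l=\operatorname{span}(u_1,\dots,u_{l-1})$;
- $\operatorname{sign}(\Theta^Tu_l)\in B_{u_l}$.

Conditioning on $\Theta$ and revealing the $u_l$ one at a time gives
$$\Pr[\mathcal A]\ge\mathbb E\big[\mathbf 1_{\mathcal O}\,[\pi_B(\Theta)-\epsilon_0]_+^K\big].\tag{10}$$

For an upper bound, fix instead a sequence of light and new vectors. Write
$$\Theta^Tu_l=\|(I-P_{S_l})u_l\|\,(\mu_l+g_l),\qquad\mu_l=\frac{\Theta^TP_{S_l}u_l}{\|(I-P_{S_l})u_l\|}.$$
The vector $g_l$ is standard Gaussian and independent of $P_{S_l}\Theta$. That matrix determines $\mu_l$ and all earlier $\mu_{l'}$ and $g_{l'}$. On $\mathcal O$,
$$\|\mu_l\|^2\le\frac{9\zeta^2n^2}{n/2}=\frac{\beta n}4.$$

Let $\mathcal A_l$ be the event that $\|\mu_l\|^2\le\beta n/4$ and $\operatorname{sign}(\mu_l+g_l)\in B_{u_l}$. The density of $N(\mu,I)$ with respect to $N(0,I)$ has second moment $e^{\|\mu\|^2}$, and the signs of a standard Gaussian vector are uniform. By the Cauchy–Schwarz inequality,
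$$\Pr[\mathcal A_l\mid P_{S_l}\Theta]\le e^{\beta n/8}e^{-\beta n/4}=e^{-\beta n/8}.$$
Since $\mathcal A$ implies every $\mathcal A_l$, we get $\Pr[\mathcal A]\le e^{-\beta nK/8}$.

Combine this with (10), bound the maximum of the $K$th powers by their sum, and apply Jensen's inequality:
$$\mathbb E\max_{B\in\mathcal B}\pi_B(\Theta)\le e^{-n/2}+\epsilon_0+|\mathcal B|^{1/K}e^{-\beta n/8}.$$
For small enough $c_\beta$ we have $|\mathcal B|^{1/K}\le e^{\beta n/16}$, and the right side is at most $e^{-c_\beta n}$ for large $n$. ■

## Appendix E. Proof of Theorem 8

Call $h'\in\mathbb F$ *strong* if $\langle\Theta,X_{h'}\rangle>0.3\sqrt n$, and let $\pi(\Theta)$ be the fraction of strong elements. Put $a=\langle\Theta,X_h\rangle$. Let $\mathcal E$ be the event that
$$\|\Theta\|_{op}\le3\sqrt n,\qquad0.7\sqrt n\le a\le0.9\sqrt n,\qquad N\pi(\Theta)\le e^{-n/100}.$$
The ratio $a/\sqrt n$ is an average of $n$ independent absolute values of standard Gaussians, whose mean is $\sqrt{2/\pi}\approx0.798$. For fixed $h'$, the variable $\langle\Theta,X_{h'}\rangle$ is standard Gaussian, so $\mathbb E[N\pi(\Theta)]\le e^{0.02n-0.045n}$. Hence $\Pr[\mathcal E]\ge1/2$ for large $n$.

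A list is *clean* if it has no strong entry other than $h$. Under $\lambda_h$, each entry outside the planted position is uniform. On $\mathcal E$, a list from $\lambda_h$ is therefore clean except with probability $e^{-n/100}$.

The family has one member for each $(\Theta,u)\in\mathcal E$. It is the law of (5) when $L$ is drawn from $\lambda_h$ conditioned on being clean. A sample is described by $qb+O(\log n)=O(n^3)$ bits.

**Part 1.** On $\mathcal E$ no entry of $\Theta$ is clipped, so
$$F(W)=\tfrac12\|W-\Theta\|^2+\mathbb E\,\Omega_L(W)+\text{const},$$
which is 1-strongly convex. Put $W^*=(a-0.6\sqrt n)X_h$ and $Z^*=\Theta-W^*$. Then
$$0.1\sqrt n\le\|W^*\|\le0.3\sqrt n,\qquad\|Z^*\|_{op}\le3.3\sqrt n,\qquad\langle Z^*,X_h\rangle=0.6\sqrt n.$$
If $h'$ is not strong, then $\langle Z^*,X_{h'}\rangle\le0.3\sqrt n+\|W^*\|\le0.6\sqrt n$. So $Z^*$ is feasible in (4) for every clean list.

Every list in the support contains $h$, and $Z^*$ meets the constraint for $h$ with equality. Thus $Z^*$ attains the maximum defining $\Omega_L(W^*)$, and $Z^*\in\partial\Omega_L(W^*)$. It follows that $0=(W^*-\Theta)+Z^*\in\partial F(W^*)$.

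**Part 2.** On the ball $\|W\|\le\sqrt n$, the subgradients of (5) have norm at most $G=8n^{5/2}$. For a 1-strongly convex objective, projected stochastic subgradient descent with steps $1/t$ satisfies $\mathbb E\|W_T-W^*\|^2\le4G^2/T$ (Rakhlin et al., 2012, Lemma 1).

Since $\|W^*\|^2\ge n/100$, Markov's inequality shows that $T=O(n^4)$ suffices. Rounding each entry toward zero to a multiple of $n^{-10}$ adds $O(n^{-8})$ per step to the recursion for the squared error, which is negligible.

**Part 3.** Fix a learner with $s\le cn^2$ bits and $T\le e^{cn}$ samples, and let $\beta=1/200$. Draw $(\Theta,u)$ without conditioning. Consider the planted and null runs, with lists from $\lambda_h$ and $\lambda$. For $t\le T$ and each state $\sigma$, let
$$B_{t,\sigma}=\{h'\in\mathbb F:\ \Delta_t(\sigma,z,h')>e^{-n/250}\text{ for some }z\}.$$
There are $2n^2$ values of $z$. By part 1 of Lemma 2 and Markov's inequality, this set has density at most
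$$4n^2\sqrt{q/N}\,e^{n/250}\le e^{-\beta n}$$
for large $n$.

For the output $\hat W_\sigma$ of a final state $\sigma$, let
$$B_{T+1,\sigma}=\{h'\in\mathbb F:\ \hat W_\sigma\ne0,\ \ \langle\hat W_\sigma,X_{h'}\rangle\ge\|\hat W_\sigma\|/3\}.$$
Write $h'=(u',v')$ and apply Hoeffding's inequality in $v'$ for fixed $u'$. This shows that the set has density at most $e^{-n/18}\le e^{-\beta n}$. On $\mathcal E$, success implies $h\in B_{T+1,\sigma_{T+1}}$.

In the null run, the state is independent of $u$ given $\Theta$. For $c\le c_\beta$, Lemma 9 applied to the family $\{B_{t,\sigma}\}_\sigma$ gives
$$\Pr_{\text{null}}[h\in B_{t,\sigma_t}]\le e^{-c_\beta n}\qquad\text{for every }t\le T+1.$$
Consequently $\mathbb E\,\Delta_t(\sigma_t,z_t,h)\le e^{-n/250}+e^{-c_\beta n}$ in the null run.

Apply part 2 of Lemma 2 given $(\Theta,u)$, and average. On $\mathcal E$, conditioning the lists on being clean changes the planted run by at most $Te^{-n/100}$ in total variation. Altogether,
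$$\Pr[\mathcal E\text{ and success}]\le e^{-c_\beta n}+T\big(e^{-n/250}+e^{-c_\beta n}+e^{-n/100}\big).$$
For small enough $c$ and large $n$, this is at most $\frac12e^{-cn}$. Since $\Pr[\mathcal E]\ge1/2$, the learner succeeds with probability at most $e^{-cn}$ on some member of the family. ■
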